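# COLOURFUL LINEAR PROGRAMMING BY ROUND ROBIN

Claude

*Autonomous unpublished manuscript*

Given $d+1$ finite sets (*colours*) in the unit ball of $\mathbb R^d$, each with the origin in its convex hull, we seek a colourful set with the same property. If the convex hull of every colour contains the ball $B(0,\rho)$, the deterministic algorithm of Bárány and Onn finds one in time $\mathrm{poly}(L)/\rho^2$ on rational data of bit size $L$. We reduce this to $\mathrm{poly}(L)/\rho$. We also weaken the ball condition: if it holds only for every union of $k+1$ colours, then deterministic time $(k+1)^k\,\mathrm{poly}(L)/\rho$ suffices. Under the original ball condition, we solve the problem exactly for real data, with at most $n$ points per colour, in $\mathrm{poly}(n,d)\,\rho^{-1}\log^2(2/\rho)$ operations. We extend the method to matroids satisfying a ball condition and to Tverberg partitions of point sets satisfying a width condition. A randomized polynomial time algorithm that needs no ball condition is known. Whether a deterministic one exists remains open.

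**1. Introduction.** Let $S_0,\dots,S_d$ be finite subsets of $\mathbb R^d$, called *colours*. A *colourful set* consists of one point from each colour. Bárány (1982) extended Carathéodory's theorem to colourful sets, in a convex and in a conic form.

**THEOREM 1.1.** (i) *If $0\in\operatorname{conv}(S_i)$ for $i=0,\dots,d$, then $0\in\operatorname{conv}(T)$ for some colourful set $T$.*

(ii) *If $b\in\operatorname{cone}(S_i)$ for $i=1,\dots,d$, then there are $s_i\in S_i$ with $b\in\operatorname{cone}\{s_1,\dots,s_d\}$.*

Part (i) leads to a search problem.

**Colourful Carathéodory problem.** Given colours $S_0,\dots,S_d$, each with $0$ in its convex hull, find a colourful set $T$ with $0\in\operatorname{conv}(T)$.

We call such a $T$ a *solution*. We call $T$ *$\epsilon$-close* if $\operatorname{conv}(T)$ meets $B(0,\epsilon)$. Throughout, all points lie in the Euclidean unit ball and each colour has at most $n$ points. For rational data, $L$ denotes the bit size of the input.

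Bárány and Onn (1997) find an $\epsilon$-close set in $O(1/\epsilon^2)$ iterations. Under the *ball condition* that $B(0,\rho)\subset\operatorname{conv}(S_i)$ for all $i$, they need $O((nd+d^4)\rho^{-2}\log(1/\epsilon))$ arithmetic operations. For rational data, their Theorem 4.4 then gives an exact solution, and its proof gives the running time $\mathrm{poly}(L)/\rho^2$. (Their points have norms between 1 and 2. Halving the points brings them into our setting.)

Deza, Huang, Stephen, and Terlaky (2008) compared variants of this algorithm, and Meunier and Sarrabezolles (2018) gave a version based on simplex pivots. Meunier, Mulzer, Sarrabezolles, and Stein (2017) placed the problem in PPAD $\cap$ PLS and solved the case of two distinct, repeated colours in polynomial time. Mulzer and Stein (2018) and Dutta and Dutta (2026) allow more colours, or several points per colour. Recently, Hajiaghayi (2026) gave a Las Vegas algorithm with polynomial expected running time and no ball condition, based on randomized approximation of mixed volumes. For deterministic algorithms with $d+1$ arbitrary colours, we know of no earlier improvement of the exponent of $1/\rho$ or of $1/\epsilon$.

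In this article we lower both exponents from 2 to 1 and relax the ball condition. All our algorithms are deterministic. The main result, proved in §5, is the following.

- **Theorem 5.3.** Suppose that the data are rational, every colour has $0$ in its convex hull, and every union of $k+1$ colours has $B(0,\rho)$ in its convex hull, where $0\le k\le d$. Then a solution can be found in time $(k+1)^k\,\mathrm{poly}(L)/\rho$.

The case $k=0$ is the setting of Bárány and Onn. For $k>0$, no colour need be full dimensional. In §§2–4 we treat real data.

- **Theorem 2.3.** Given a representation of $0$ as a convex combination of at most $d+1$ points of each colour, an $\epsilon$-close set can be found in $O(d^4/\epsilon)$ operations.
- **Theorem 3.2.** Under the ball condition, an $\epsilon$-close set can be found in $O(n^2d^2\rho^{-1}\log(1/\epsilon))$ operations.
- **Theorem 4.2.** Under the ball condition, an exact solution can be found in $\mathrm{poly}(n,d)\,\rho^{-1}\log^2(2/\rho)$ operations, with no dependence on bit size.

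In §6 we apply the method to matroids and to Tverberg partitions, under a ball condition and a width condition respectively.

These results fall short of a deterministic polynomial time algorithm for all inputs. When $1/\rho$ is superpolynomial, Hajiaghayi's randomized bound is the better one.

For uncoloured linear programming, the passage from $\rho^{-2}$ to $\rho^{-1}$ is known through smoothing (Soheili and Peña 2013). The iterates of that method use many points at once, so they are not colourful. We argue differently. Whenever a colour is missing from the current set, we insert the next point from a fixed cyclic list for that colour. The errors cancel over each complete pass through a list, so the total error stays bounded, in whatever order the colours go missing. Cyclic service is familiar from rotor walks (Holroyd and Propp 2010), and the variant in §5 resembles chairman assignment (Tijdeman 1980).

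**2. Serving the colours in turn.** In §§2–4, an operation is an arithmetic operation, a comparison, or a square root.

Let $S$ be the disjoint union of the colours. Coinciding points are treated as distinct elements. For $x\in\mathbb R^S$ put
$$Ax=\sum_{s\in S}x_s s,\qquad m(x)=\sum_{s\in S}x_s,$$
and call these the *value* and the *mass* of $x$. A *weighting* is a vector $x\ge0$. It is *colourful* if its support has at most one point of each colour, and *basic* if, in addition, its support is linearly independent. A colour is *vacant* if it misses the support.

A basic weighting uses at most $d$ points, so one of the $d+1$ colours is vacant. If $x\ne0$ is colourful and $|Ax|\le\epsilon\, m(x)$, then every colourful set containing its support is $\epsilon$-close.

Our elementary step is the usual Carathéodory, or simplex, pivot. We call it *inserting $s$ with weight $w$*.

**PROPOSITION 2.1.** *Let $x$ be a weighting with linearly independent support, and let $s\notin\operatorname{supp}(x)$, $w>0$, and $c\in\mathbb R^S$. One can find a weighting supported in $\operatorname{supp}(x)\cup\{s\}$ of one of the following kinds:*

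(a) *$x'$, with linearly independent support, $Ax'=Ax+ws$, and $\langle c,x'\rangle\le\langle c,x\rangle+wc_s$;*

(b) *$\mu\ne0$, with $A\mu=0$ and $\langle c,\mu\rangle\le0$.*

*In a sequence of insertions starting from $x=0$, each takes $O(d^2)$ operations.*

PROOF. Let $\tilde x$ be obtained from $x$ by giving $s$ the weight $w$. If its support is independent, take $x'=\tilde x$. Otherwise the support carries a linear dependency $\mu$, unique up to scaling. Choose its sign so that $\langle c,\mu\rangle\le0$. If $\mu\ge0$, we have (b). If not, take $x'=\tilde x+t\mu$ with the largest $t$ for which this vector is nonnegative. A point of $\operatorname{supp}(\mu)$ leaves the support, so (a) holds.

For the implementation, keep a basis of $\mathbb R^d$ containing $\operatorname{supp}(x)$, together with its inverse matrix. The coordinates of $s$ decide independence and give $\mu$. If $s$ belongs to the new support, it has a nonzero coordinate on some basis vector outside the new support. Exchanging the two is a rank one update. □

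Except in §4, we take $c_s=-1$ for all $s$. Outcome (a) then raises the mass by at least $w$. If $x$ is basic and the colour of $s$ is vacant, outcome (a) is basic and outcome (b) yields a solution. In case (b) our algorithms stop.

A *list* for a colour $S_i$ is a sequence of at most $d+1$ pairs $(p,s)$, where $s\in S_i$ and the numbers $p$ are positive with sum 1. Its *mean* is $q_i=\sum ps$. To *serve* the colour is to take the next pair from its list, beginning with the first pair and continuing cyclically.

**LEMMA 2.2.** *Suppose that the means of $g$ lists lie within distance $\eta$ of a point $v$. Serve these colours in any order, obtaining $(p_1,s_1),\dots,(p_t,s_t)$, and let $\tau=\sum_jp_j$. Then*
$$\Big|\sum_{j=1}^tp_js_j-\tau v\Big|\le\tau\eta+g,\qquad t\le(d+1)(\tau+g).$$

PROOF. Consider the sum of $p(s-q_i)$ over the pairs served from list $i$. A complete pass contributes zero. The incomplete pass, if there is one, contributes a vector of norm at most
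$$\sum p\,|s-q_i|\le\Big(\sum p\,|s-q_i|^2\Big)^{1/2}=\Big(\sum p|s|^2-|q_i|^2\Big)^{1/2}\le1,$$
where the sums run over the whole list. Summing over the lists and replacing each $q_i$ by $v$ gives the first inequality. There are at most $\tau$ complete passes and at most $g$ incomplete ones, which gives the second. □

**Algorithm 1.** The input is a basic weighting $x$, a list for each colour, and numbers $w,\tau^*>0$.

- *Initialization.* Put $\tau=0$.
- *Iteration.* If $\tau\ge\tau^*$, output $x$. Otherwise serve a vacant colour, obtaining $(p,s)$. Insert $s$ with weight $wp$, add $p$ to $\tau$, and repeat.

Unless it finds a solution, the algorithm ends with $\tau^*\le\tau\le\tau^*+1$. By Lemma 2.2 it makes $O(d\tau^*+d^2)$ insertions.

**THEOREM 2.3.** *Given $0<\epsilon\le1$ and a list of mean $0$ for each colour, an $\epsilon$-close colourful set can be found with $O(d^2/\epsilon)$ insertions and $O(d^4/\epsilon)$ operations.*

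PROOF. Run Algorithm 1 with $x=0$, $w=1$, and $\tau^*=(d+1)/\epsilon$. The output has mass at least $\tau^*$. By Lemma 2.2 with $v=0$ and $\eta=0$, its value has norm at most $d+1$. □

**3. Halving the error and its arithmetic cost.** Under the ball condition, the means of the lists can be aimed against the current error. Note that the condition forces $\rho\le1$ and $n\ge d+1$.

Each list involves only one colour, so we may compute it by the accelerated gradient method of Nesterov (1983). We use the following case of Beck and Teboulle (2009, Theorem 4.4). Let $f$ be convex with a $\Lambda$-Lipschitz gradient, and let $P$ be a compact convex set of diameter $D$. After $t$ steps, each using one gradient and one projection onto $P$, the method has a point $p\in P$ with
$$f(p)-\min_Pf\le\frac{2\Lambda D^2}{(t+1)^2}.$$

**PROPOSITION 3.1.** *Let $n\ge d$, $v\in\operatorname{conv}(S_i)$, and $0<\eta\le1$. A list for $S_i$ with mean within $\eta$ of $v$ can be computed in $O(n^2d/\eta)$ operations.*

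PROOF. Minimize $f(p)=\frac12|Ap-v|^2$ over the probability vectors on $S_i$. The minimum is 0, and we may take $\Lambda=n$ and $D^2=2$. Hence $O(\sqrt n/\eta)$ steps give $|Ap-v|\le\eta$. A step costs $O(nd+n\log n)$, since projection onto a simplex reduces to sorting.

Next insert the vectors $(s,1)\in\mathbb R^{d+1}$ one at a time with weights $p_s$, using Proposition 2.1. The last coordinate excludes outcome (b). In $O(nd^2)$ operations, this expresses $Ap$ as a convex combination of at most $d+1$ points. □

**Algorithm 2.**

- *Initialization.* Insert any point with weight 1 into $x=0$. Put $R=1$.
- *Iteration.* If $R\le\epsilon$, output a colourful set containing $\operatorname{supp}(x)$. Otherwise put $v=-\rho Ax/R$ and compute lists with means within $\rho/8$ of $v$. Apply Algorithm 1 with
$$w=\frac R{8(d+2)},\qquad\tau^*=\frac{8(d+2)}\rho.$$
Halve $R$ and repeat.

**THEOREM 3.2.** *Given $\rho>0$, $0<\epsilon\le1/2$, and colours satisfying $B(0,\rho)\subset\operatorname{conv}(S_i)$ for all $i$, Algorithm 2 finds an $\epsilon$-close colourful set. It uses $O(d^2\rho^{-1}\log(1/\epsilon))$ insertions and*
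$$O\Big(\frac{n^2d^2}{\rho}\log\frac1\epsilon\Big)$$
*operations.*

PROOF. The mass is always at least 1, so for correctness it suffices to maintain $|Ax|\le R$. This holds initially. If it holds at the start of an iteration, then $|v|\le\rho$, so the lists exist. Moreover, $w\tau^*v=-Ax$. The value at the end of the iteration is therefore
$$w(\tau-\tau^*)v+w\Big(\sum_jp_js_j-\tau v\Big).$$
By Lemma 2.2, its norm is at most
$$w\big(1+\tau\rho/8+d+1\big)\le w(2d+5)\le R/2.$$

There are $\lceil\log_2(1/\epsilon)\rceil$ iterations. Each makes $O(d^2/\rho)$ insertions, costing $O(d^4/\rho)$ operations, and computes $d+1$ lists, costing $O(n^2d^2/\rho)$ operations. □

For $n=O(d)$, this is the operation count of Bárány and Onn with $\rho$ in place of $\rho^2$.

**4. An exact solution for real data.** To remove $\epsilon$, we follow the variable fixing idea of Tardos (1986). From an accurate approximation we select points whose weights can absorb all later corrections, and we recurse modulo their span. This requires approximations whose mass is bounded from above.

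Call a family of $e\le d$ colours in an $e$-dimensional Euclidean space a *$\rho$-system* if each colour lies in the unit ball, has at most $n$ points, and has $B(0,\rho)$ in its convex hull. In this section $n\ge d+1$.

**LEMMA 4.1.** *Given a $\rho$-system, a unit vector $b$, and an integer $N\ge1$, one can find in $O(n^2d^2N^2/\rho)$ operations a basic weighting $x$ with*
$$|b-Ax|\le2^{-N},\qquad m(x)\le3N/\rho.$$

PROOF. Start from $x=0$ and perform phases $j=0,\dots,N-1$. At the start of phase $j$ we shall have $|b-Ax|\le R:=2^{-j}$ and $m(x)\le3j/\rho$. Put
$$u=\frac{b-Ax}R,\qquad w=\frac R{4(e+2)},\qquad\eta=\frac\rho{12N},$$
and compute lists with means within $\eta$ of $\rho u$.

Regard $u$ as an auxiliary point with a colour of its own. Give it the cost $c_u=2/(\rho R)$, and give every other point the cost 1. All costs are positive, so outcome (b) of Proposition 2.1 cannot occur. Insert $u$ with weight $R$. The value is now $b$, and the cost $\langle c,x\rangle$ is at most $(3j+2)/\rho$.

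While $x_u>0$, one of the $e$ original colours is vacant, because the support has at most $e$ points. Serve that colour, obtaining $(p,s)$, and insert $s$ with weight $wp$. Then reduce $x_u$ by $\min\{x_u,\rho wp\}$. The phase ends when $x_u=0$.

Every step except the last reduces $x_u$ by the full amount $\rho wp$. Such a step changes the cost by at most $wp-2wp/R\le-wp/R$. Since the cost is nonnegative, the sum $\tau$ of the served numbers $p$ satisfies
$$w\tau\le\frac{3NR}\rho+w.\tag{1}$$
By Lemma 2.2, the phase ends after $O(Nd^2/\rho)$ insertions. The last step raises the cost by at most $w\le1/\rho$, so the final mass is at most $3(j+1)/\rho$.

The reductions of $x_u$ add up to $\rho w\tau-\theta$ for some $0\le\theta\le w$. At the end of the phase, therefore,
$$Ax-b=w\Big(\sum_lp_ls_l-\tau\rho u\Big)+\theta u.$$
Lemma 2.2 and (1) give
$$|Ax-b|\le w\tau\eta+(e+1)w\le R/4+(e+2)w=R/2.$$
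Both bounds thus hold for the next phase. Including the computation of the lists, a phase takes $O(n^2d^2N/\rho)$ operations. □

**THEOREM 4.2.** *Given $\rho>0$, colours $S_1,\dots,S_d$ satisfying $B(0,\rho)\subset\operatorname{conv}(S_i)$, and any point $s_0$, one can find $s_i\in S_i$ with $0\in\operatorname{conv}\{s_0,\dots,s_d\}$ in*
$$O\Big(\frac{n^2d^5\,(d+\log(1/\rho))^2}\rho\Big)$$
*operations.*

PROOF. Let $N$ be the least positive integer for which $K=2^{d+3}N/\rho$ satisfies $(K+1)^{d+1}\le2^N$. Then $N=O(d(d+\log(1/\rho)))$.

We show by induction on $e\le d$ that, for every $\rho$-system of dimension $e$ and every vector $b$, we can compute a colourful weighting of value $b$ and mass at most $(K-1)|b|$. The theorem follows with $e=d$ and $b=-s_0$.

The case $b=0$, which includes $e=0$, is trivial. Otherwise scale so that $|b|=1$. Take $x$ from Lemma 4.1 and put $\delta=2^{-N}$. Write $H$ for the current support of $x$, and for $s\in H$ let $h_s$ be the distance from $s$ to $\operatorname{span}(H\setminus\{s\})$.

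Suppose that $x_sh_s<K\delta$ for some $s\in H$. Orthogonal projection gives a vector $\mu$ supported in $H$ with $\mu_s=x_s$ and $|A\mu|=x_sh_s$. Let
$$\theta=\max_{t\in H}|\mu_t|/x_t\ge1.$$
Both vectors $x\pm\mu/\theta$ lie between $0$ and $2x$, and one of them has smaller support than $x$. Replace $x$ by that vector and $\delta$ by $(K+1)\delta$. This preserves $|b-Ax|\le\delta$. After at most $d$ such steps we have
$$x_sh_s\ge K\delta\quad(s\in H),\qquad\delta\le\frac1{K+1},\qquad m(x)\le\frac{3N2^d}\rho.\tag{2}$$
Since $\delta<|b|$, the set $H$ is nonempty.

Let $\pi$ be the orthogonal projection onto $H^\perp$. The projections of the $e-|H|$ vacant colours form a $\rho$-system in $H^\perp$. By induction we obtain a colourful weighting $y$ on these colours with
$$\pi(Ay)=\pi(b-Ax),\qquad m(y)\le(K-1)\delta.$$
The vector $b-Ax-Ay$ lies in $\operatorname{span}(H)$ and has norm at most $K\delta$. Write it as $\sum_{s\in H}z_ss$. Then $|z_s|h_s\le K\delta$, so $|z_s|\le x_s$ by (2). Hence $x+z+y$ is a colourful weighting of value $b$. Its mass is at most $6N2^d/\rho+1\le K-1$, which completes the induction.

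The recursion has at most $d$ levels. Each uses one call to Lemma 4.1 and $O(d^4+nd^3)$ further operations. This gives the stated bound. □

**5. Rational data and a weaker ball condition.** We now work on a Turing machine. Put $\epsilon_0=2^{-3(d+1)L}$. By Bárány and Onn (1997, Propositions 4.1 and 4.2), every $V\subseteq S$ has the following two properties:

- if $\operatorname{conv}(V)$ meets $B(0,\epsilon_0)$, then it contains $0$;
- if $0$ is in the interior of $\operatorname{conv}(V)$, then $B(0,\epsilon_0)\subset\operatorname{conv}(V)$.

Under the weaker ball condition, a single colour need not have a list with the desired mean. We therefore replace the lists by one account for each point. It is convenient to describe this in general terms.

Let $\mathcal I$ be a nonempty family of subsets of $S$, closed under taking subsets. An *$\mathcal I$-solution* is a member of $\mathcal I$ with $0$ in its convex hull. A weighting is *admissible* if its support is linearly independent and belongs to $\mathcal I$. An *offer* for an admissible $x$ consists of a set $U\subseteq S$ with $B(0,\rho)\subset\operatorname{conv}(U)$ and, for each $s\in U$, an admissible weighting $x^s$ such that
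$$Ax^s=Ax,\qquad m(x^s)\ge m(x),\qquad s\notin\operatorname{supp}(x^s),\qquad\operatorname{supp}(x^s)\cup\{s\}\in\mathcal I.$$

Suppose that a subroutine returns, for each admissible $x$, either an offer or an $\mathcal I$-solution. The next algorithm uses a guess $\sigma\in\{1,\frac12,\frac14,\dots\}$ for $\rho$. It stops as soon as the subroutine or an insertion yields an $\mathcal I$-solution.

**Algorithm 3.**

- *Initialization.* Put $M=|S|$, $J=16M/\sigma$, and $R=1$. Obtain an offer for $x=0$ and insert one of its points with weight 1.
- *Iteration.* If $R\le\epsilon_0$, output $\operatorname{supp}(x)$. Otherwise put $v=-\sigma Ax/R$, $w=R/(16M)$, and $y=0\in\mathbb R^S$. Perform the following steps $J$ times, then halve $R$ and repeat.

  (1) Obtain an offer $U$ for $x$. If $v\notin\operatorname{conv}(U)$, report failure.

  (2) Find a probability vector on $U$ with value $v$. Round its entries up or down to multiples of $1/J$, keeping their sum 1, and call the result $p$.

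  (3) While $y_s<1$ for all $s\in U$, add $p$ to $y$.

  (4) Choose $s\in U$ with $y_s\ge1$ and subtract 1 from $y_s$. Insert $s$ with weight $w$ into $x^s$, and call the result $x$.

**PROPOSITION 5.1.** *Let $0<\rho\le1$. Given such a subroutine, an $\mathcal I$-solution can be found with $\mathrm{poly}(L)/\rho$ calls, on weightings of bit size $\mathrm{poly}(L)$, and $\mathrm{poly}(L)/\rho$ additional time. The number $\rho$ need not be known.*

PROOF. The weighting $x$ stays admissible and has mass at least 1. We show that an iteration that does not fail maintains $|Ax|\le R$. At its start $|v|\le\sigma$, and every vector $p$ from Step 2 satisfies
$$|Ap-v|\le M/J=\sigma/16.$$
Step 3 makes at most $M$ additions, since each raises $\sum_{s\in U}y_s$ by 1. An account is increased only when it is below 1, so $0\le y_s<2$ at all times.

Let $s_1,\dots,s_J$ be the points inserted during the iteration, and let $p^1,\dots,p^P$ be the vectors added to $y$. At the end, $P=J+m(y)\le J+2M$ and $\sum_js_j=\sum_lAp^l-Ay$. Consequently
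$$\Big|\sum_js_j-Jv\Big|\le\sum_l|Ap^l-v|+|m(y)v-Ay|\le\frac{(J+2M)\sigma}{16}+4M\le6M.$$
The value at the start of the iteration was $-wJv$. The new value therefore has norm at most $6Mw<R/2$. Thus a run without failure ends with $|Ax|/m(x)\le\epsilon_0$, and its output is an $\mathcal I$-solution.

Run the algorithm with $\sigma=1,\frac12,\frac14,\dots$ until it succeeds. The convex hull of every offered set contains the ball of radius $\max\{\rho,\epsilon_0\}$, so the last guess is at least half this radius. In particular, $\log J$ is polynomial in $L$. A run has $O(dL)$ iterations, so all runs together perform Steps 1–4 only $O(dLM/\rho)$ times.

It remains to bound the bit sizes. At any time, $Ax$ is an integer combination of input points divided by $16M/R$, with coefficients of polynomial bit size. Each of $x$ and $x^s$ is the unique weighting with this value on an independent set of input points, so it also has polynomial bit size. The entries of $p$ and $y$ are multiples of $1/J$ in $[0,2)$. Each step can therefore be carried out in time $\mathrm{poly}(L)$ by linear programming and Gaussian elimination. □

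To construct offers, we show how to vacate a colour outside a prescribed set without changing the value or losing mass.

**LEMMA 5.2.** *Suppose that $0\in\operatorname{conv}(S_i)$ for $i=0,\dots,d$. Let $x$ be a rational basic weighting and let $C$ be a set of $j\le d$ colours. One can find either a solution, or a basic weighting $x'$ with $Ax'=Ax$ and $m(x')\ge m(x)$ in which some colour outside $C$ is vacant. The time is $(j+1)^j$ times a polynomial in $L$ and the bit size of $x$.*

PROOF. If a colour outside $C$ is already vacant, take $x'=x$. This always happens for $j=0$. Otherwise let $F$ consist of the $d+1-j$ support points whose colours lie outside $C$.

Write $\hat s=(s,1)$ and $z=(0,1)\in\mathbb R^{d+1}$. By assumption, $z\in\operatorname{cone}(\hat S_i)$ for every $i$. The quotient $\mathbb R^{d+1}/\operatorname{span}(\hat F)$ has dimension $j$. By Carathéodory's theorem for cones, linear programming finds, for each $i\in C$, a set $S_i'\subseteq S_i$ of at most $j$ points with
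$$z\in\operatorname{cone}(\hat S_i')+\operatorname{span}(\hat F).\tag{3}$$
This set is nonempty, since the independence of $F$ implies $z\notin\operatorname{span}(\hat F)$. Add to $S_i'$ the support point of $x$ of colour $i$, if there is one.

Consider the at most $(j+1)^j$ colourful sets $T$ formed by $F$ and one point from each $S_i'$. If one of them is a solution, return it. Otherwise all the polyhedra
$$P_T=\{y\ge0:\operatorname{supp}(y)\subseteq T,\ Ay=Ax\}$$
are bounded. By linear programming, find a vertex $x'$ of one of them whose mass is maximal over their union. Being a vertex, $x'$ is basic. Since $x$ belongs to the union, $m(x')\ge m(x)$.

Suppose that $H=\operatorname{supp}(x')$ contains $F$. Then the set $V$ of colours vacant in $x'$ is contained in $C$. Its size $d+1-|H|\ge1$ equals the dimension of $\mathbb R^{d+1}/\operatorname{span}(\hat H)$. By (3), Theorem 1.1(ii) applies in this quotient to the sets $\hat S_i'$, $i\in V$. It gives points $s_i\in S_i'$ and coefficients $\alpha_i\ge0$, $\beta_t\in\mathbb R$ with
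$$z=\sum_{i\in V}\alpha_i\hat s_i+\sum_{t\in H}\beta_t\hat t.$$
These coefficients form a vector of value 0 and mass 1. Adding a small positive multiple of it to $x'$ gives a weighting of larger mass in $P_T$, where $T=H\cup\{s_i:i\in V\}$. This contradicts the choice of $x'$. Hence some point of $F$ has weight zero in $x'$, and its colour is vacant. □

**THEOREM 5.3.** *Let $0\le k\le d$ and $\rho>0$. Let $S_0,\dots,S_d\subset\mathbb Q^d$ be colours in the unit ball, of total bit size $L$, each with $0$ in its convex hull. Suppose that the convex hull of the union of any $k+1$ colours contains $B(0,\rho)$. Given $k$ and the colours, a deterministic algorithm finds a colourful set $T$ with $0\in\operatorname{conv}(T)$ in time*
$$(k+1)^k\,\frac{\mathrm{poly}(L)}\rho,$$
*where the polynomial does not depend on $k$.*

PROOF. Let $\mathcal I$ consist of the sets with at most one point of each colour, so that admissible means basic. Given a basic $x$, start with $C=\emptyset$ and apply Lemma 5.2 to $x$ a total of $k+1$ times. After each application, add to $C$ a colour outside $C$ that is vacant in the weighting just found.

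Unless a solution appears, we obtain $k+1$ distinct colours. Each is vacant in a known basic weighting of value $Ax$ and mass at least $m(x)$. The union of these colours, with these weightings, is an offer. Proposition 5.1 now gives an $\mathcal I$-solution in the stated time, and we complete it to a colourful set arbitrarily. □

In particular, $O(\log d/\log\log d)$ of the colours may be exempt from the ball condition, as long as their convex hulls contain $0$, and the time is still $\mathrm{poly}(L)/\rho$.

**6. Matroids and Tverberg partitions.** The work of Kalai and Meshulam (2005) extends Theorem 1.1(i) to a matroid on a finite set $S\subset\mathbb R^d$. Write $\operatorname{cl}$ for its closure operator. If $0\in\operatorname{conv}(S\setminus\operatorname{cl}(I))$ for every independent set $I$ of size at most $d$, then some independent set has $0$ in its convex hull. We know of no polynomial time algorithm for this version, even a randomized one.

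**THEOREM 6.1.** *Let $S\subset\mathbb Q^d$ be a set of bit size $L$ in the unit ball, carrying a matroid given by an independence oracle. Suppose that $\rho>0$ and $B(0,\rho)\subset\operatorname{conv}(S\setminus\operatorname{cl}(I))$ for every independent set $I$ with $|I|\le d$. Then an independent set with $0$ in its convex hull can be found deterministically with $\mathrm{poly}(L)/\rho$ time and oracle calls.*

PROOF. Let $\mathcal I$ be the family of independent sets of the matroid. An admissible $x$ has at most $d$ support points. Hence $U=S\setminus\operatorname{cl}(\operatorname{supp}(x))$, with $x^s=x$ for all $s\in U$, is an offer. Apply Proposition 5.1. □

A *Tverberg partition* of a point set is a partition into parts whose convex hulls have a common point. Following Sarkaria (1992), Bárány and Onn (1997, Theorem 7.2) reduce the search for one to the colourful problem. The resulting colours are not full dimensional, so the original ball condition fails. The weaker condition of Theorem 5.3 can still hold. Recall that the *width* of a set is the least distance between two parallel hyperplanes enclosing it.

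**THEOREM 6.2.** *Let $r\ge2$, $N=(r-1)(d+1)+1$, and $d\le k<N$. Let $v_1,\dots,v_N\in\mathbb Q^d$ be points in the unit ball, of total bit size $L$, any $k+1$ of which have width at least $\gamma>0$. Then a Tverberg partition into $r$ parts can be found deterministically in time $(k+1)^k\,\mathrm{poly}(L)/\gamma$.*

PROOF. Let $f_1,\dots,f_{r-1}$ be the standard basis of $\mathbb R^{r-1}$, and put $f_r=-\sum_{j<r}f_j$. With $\hat v_i=(v_i,1)$, form the colours
$$T_i=\{\hat v_if_j^{\mathsf T}/r:\ j=1,\dots,r\},\qquad i=1,\dots,N.$$
They lie in the unit ball of a matrix space of dimension $N-1$, and each sums to zero. By the reduction cited above, a solution gives a Tverberg partition: put $v_i$ in part $j$ when the $j$th point of $T_i$ is chosen.

Fix $k+1$ indices and a matrix $Y$ of Frobenius norm 1. Some column $(a,\beta)$ of $Y$ has norm at least $1/\sqrt r$. Let $h$ be the maximum of $|\langle a,v_i\rangle+\beta|$ over the fixed indices. The width condition gives $|a|\le2h/\gamma$. Since $\gamma\le2$, we also have $|\beta|\le h+|a|\le4h/\gamma$. Thus $h\ge\gamma/(6\sqrt r)$.

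For an index $i$ attaining $h$, the $r$ inner products of $Y$ with the points of $T_i$ sum to zero, and one has absolute value $h/r$. The largest is therefore at least $h/r^2\ge\gamma/(6r^3)$. As $Y$ was arbitrary, the convex hull of the union of these $k+1$ colours contains $B(0,\gamma/(6r^3))$. Apply Theorem 5.3. □

**7. Discussion.** Algorithms 1 and 2 pay for the smaller exponents with a factor $d^2$ in the number of insertions, whereas the iteration bounds of Bárány and Onn do not depend on the dimension. We have not tried to optimize this factor.

The more important issue is the remaining factor $1/\rho$. It enters our analysis because a colour may stay occupied indefinitely in the middle of its list. We therefore keep each inserted weight below the error we are willing to leave, and a unit of inserted weight corrects only about $\rho$ of error. It would be interesting to obtain deterministic time $\mathrm{poly}(L)\,\rho^{-\alpha}$ for some $\alpha<1$ under the ball condition. Question 1.2 of Bárány and Onn, which asks for polynomial time with no ball condition, remains open for deterministic algorithms.
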